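# Learning Nonlinear Parabolic Equations with Noisy Source: Minimax Rates and When Labels Are Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed learning uses two kinds of data: values of a solution (labels) and noisy samples of the source term of its equation. We determine what each is worth for $\partial_tu-F(x,t,u,\nabla u,\nabla^2u)=f$ in $d$ space dimensions. We assume that the equation is known, smooth and uniformly parabolic, that the initial and boundary values are known, and that $u$ lies in a parabolic Hölder ball of non-integer order $2+\alpha$. The source is observed with unit Gaussian noise at $N$ independent uniform points, any number of which also carry exact or noisy labels.

For every such equation we find, up to constants, the minimax $L^2$ error for each derivative of $u$ of parabolic order in $[1,2+\alpha)$. The rate depends on the equation only through whether $F$ is affine along rank-one directions of the Hessian. If it is, the rate is that of the heat equation. If it is not, the source-only rate acquires the additional term $N^{-4\alpha/(4\alpha+d+2)}$. The same results hold for $u$ itself, up to a logarithm when $d=2$; in the affine case they require a structural condition that covers all quasilinear equations.

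When every point carries a label with unit noise, the two kinds of data together give a better exponent than either alone exactly when the additional term dominates.

## 1 Introduction

Mesh-free methods for time-dependent partial differential equations (PDEs), such as physics-informed neural networks (Raissi et al., 2019), fit a candidate solution both to measurements and to the equation. Often the source term of the equation is itself known only through noisy measurements. It is then a statistical question how accurate any method can be, and whether both kinds of data are needed.

Zhou, Chen and Teng (2026) raise this question for the heat equation. They combine Sobolev regression with a weighted energy, and argue that at low smoothness neither ingredient is optimal alone. They also apply their method to nonlinear equations, for which they give experiments but no theory.

We study the general equation
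$$
\mathcal P[u]:=\partial_tu-F(x,t,u,\nabla u,\nabla^2u)=f\ \text{ in }Q=\Omega\times(0,T),\qquad u=u_0\ \text{ on }\partial_pQ. \tag{1.1}
$$
Here $\partial_pQ$ is the initial and lateral boundary, $F$ and $u_0$ are known, and $f$ is unknown. At independent uniform points $Z_1,\dots,Z_N\in Q$ we observe
$$
Y_i=f(Z_i)+\varepsilon_i\quad(i\le N),\qquad U_i=u(Z_i)+\sigma\varepsilon_i'\quad(i\le K), \tag{1.2}
$$
with independent standard Gaussian noises. We call the $Y_i$ **source data** and the $U_i$ **labels**. The number of labels $0\le K\le N$ and their noise level $0\le\sigma\le1$ are arbitrary.

### 1.1 Our Contribution

We work with smooth, uniformly parabolic equations and Hölder balls of classical solutions (Assumptions A1–A3 in Appendix A).

**A dichotomy among equations.** We divide equations into *flat* and *curved* ones by a pointwise condition on $F$. For each type we prove matching upper and lower bounds, uniformly in $N$, $K$ and $\sigma$ (Theorems 3.1 and 3.2). For derivatives of $u$, this covers every equation in our class. For $u$ itself, it covers all curved equations and two families of flat ones, including all quasilinear equations, with a logarithmic gap when $d=2$.

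**A statistical cost of nonlinearity.** A source that oscillates rapidly in time alone barely changes $\nabla^2u$. An equally large oscillation in space does change it, and a curved $F$ converts that change into a shift of $u$ at large scales. We construct such oscillations with almost identical one-point laws. They can then be told apart only by sample points that happen to fall very close together. In particular, at low smoothness no method can estimate even the mean of $u$ from source data at rate $N^{-1/2}$ (Theorem 3.4).

**When both kinds of data are necessary.** Labels reveal the large-scale shift, while source data resolve the fine scales. For $K=N$ and $\sigma=1$, we identify the equations and the smoothness threshold for which combining them improves on both by a power of $N$ (Corollary 3.3). In this setting the effect anticipated by Zhou, Chen and Teng occurs for curved equations, and does not occur for the heat equation.

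### 1.2 Relevant Work

**Physics-Informed Machine Learning.** Lu et al. (2022) find minimax rates for a linear elliptic equation with a noisy source. Heinrich (2006) treats linear elliptic problems with exact randomized samples. Brogat-Motte et al. (2026) bound the error of kernel estimators that use values and linear differential observations, and ask about minimax optimality and nonlinear operators. Doumèche (2026) and Gogolashvili (2026) obtain minimax rates under approximate linear laws. The former covers parabolic and nonlinear equations only by a lower bound. For optimal transport maps, which solve a Monge–Ampère equation, Hütter and Rigollet (2021) find a rate of linear type, in line with our flat case. To our knowledge, the dichotomy and the rates for curved equations are new.

**Estimation of Nonlinear Functionals.** Exponents of the form $4\alpha/(4\alpha+\text{dimension})$ are classical for integral functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995). We borrow third-order expansion about a pilot, and truncation of multilinear forms, from this literature (Ibragimov et al., 1987; Kerkyacharian and Picard, 1996; Robins et al., 2017). Our label step adapts the multilevel Monte Carlo scheme of Krieg (2019). The lower bound uses Assouad's method (Tsybakov, 2009), the $\chi^2$ bound for Gaussian mixtures (Ingster and Suslina, 2003), and moment matching (Lepski et al., 1999). The classical comparison of zero with random-sign bumps does not suffice here, because with known noise variance $\int f^2$ can be estimated at rate $N^{-1/2}$.

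**Oscillations in Nonlinear PDEs.** The cancellation that we use for flat equations is the one behind null Lagrangians (Ball et al., 1981). That the direction of an oscillation matters beyond its distribution of values is the idea behind H-measures (Tartar, 1990).

## 2 Method

### 2.1 Curvature and Stability

Write $z=(x,t)$, $D=d+2$, $\beta=2+\alpha$ and $\mathcal Ju=(u,\nabla u,\nabla^2u)$. A time derivative has order two. The solution ranges over
$$
\mathcal U=\{u:\ \|u-u_0\|_{C^\beta}\le R,\ u=u_0\text{ on }\partial_pQ\},
$$
where $C^\beta$ is the parabolic Hölder space. The source therefore has smoothness $\alpha$. Let $M$ denote the Hessian argument of $F$.

**Definition 2.1.** The *curvature* in direction $\xi\in\mathbb R^d$ is $\kappa=F_{MM}[\xi\otimes\xi,\xi\otimes\xi]$. The equation is *flat* if $\kappa$ vanishes at $(z,\mathcal Ju(z))$ for all $z\in Q$, $u\in\mathcal U$ and $\xi$. Otherwise it is *curved*. It is *quasilinear* if $F$ is affine in $M$, and *separated* if $F=H_1(z,u,M)+H_2(z,u,\nabla u)$.

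Let $P_j$ be the orthogonal projection onto piecewise polynomials at parabolic scale $2^{-j}$ (Appendix C). Put $P_{-1}=0$ and $\Delta_j=P_j-P_{j-1}$.

For $v\in\mathcal U$, let $F_k=F^{(k)}(z,\mathcal Jv)/k!$, with derivatives taken in the argument $\mathcal Jv$. The linearization at $v$ is $L_v=\partial_t-F_1\mathcal J$, which we invert with zero data on $\partial_pQ$. With $G=\mathcal JL_v^{-1}$, define
$$
\begin{aligned}
B_1(g)&=g,\qquad B_2(g_1,g_2)=F_2[Gg_1,Gg_2],\\
B_3(g_1,g_2,g_3)&=2F_2[Gg_1,GB_2(g_2,g_3)]+F_3[Gg_1,Gg_2,Gg_3].
\end{aligned}
$$

**Proposition 2.2 (Stability estimates).** Assume A1–A2. Let $u,v\in\mathcal U$, $w=u-v$, $g=\mathcal P[u]-\mathcal P[v]$ and $1<p<\infty$.

(a) For every equation, $\|w\|_{W_p}\lesssim\|g\|_p$.

(b) For every equation, $\|L_vw-\sum_{k=1}^3B_k(g,\dots,g)\|_2\lesssim\|g\|_8^4$.

(c) For a flat equation, $\|w\|_p+\|\nabla w\|_p\lesssim\sum_{i\ge0}2^{-i}\|\Delta_ig\|_p$.

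(d) For a flat separated equation, $J\ge0$ and $-1\le j\le J$,
$$\|(I-P_j)w\|_2\lesssim4^{-j}\|P_Jg\|_2+\sum_{i>J}4^{-i}\|\Delta_ig\|_2 .$$

(e) For a quasilinear equation, $\|w-L_v^{-1}g\|_2\lesssim\|w\|_4^2+\|\nabla w\|_4^2$.

Thus flat equations damp oscillations of the source. For curved equations we must estimate the nonlinear terms in (b).

### 2.2 A Multiscale Debiased Estimator

Set
$$
\delta=N^{-1/(2\alpha+D)},\qquad j_0=\lfloor\log_2(1/\delta)\rfloor,\qquad h(\ell)=(N^2\ell^D)^{-1/(4\alpha+D)}.
$$
For $\delta\le\ell\le1$ we have $\delta^2\le h(\ell)\le\delta$. For a batch of $n$ points with responses $X_i$, let
$$\widehat P_j[X]=n^{-1}\sum_iX_iP_j(Z_i,\cdot),$$
where $P_j(\cdot,\cdot)$ is the kernel of $P_j$. Reserve the first $\lfloor K/2\rfloor$ points for their labels. Split the remaining source data into batches $0,1,2,3$ of sizes comparable to $N$.

**Step 1: pilot.** Using batch 0 and the weights $\omega_i=2^{-i}$, choose measurably
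$$
\bar u\in\arg\min_{v\in\mathcal U}\ \sum_{i=0}^{j_0}\omega_i\,\|P_i\mathcal P[v]-\widehat P_i[Y]\|_8 . \tag{2.1}
$$

**Step 2: debiasing.** Fix $j_1$ with $2^{-j_1\alpha}\le1/N$. From batch $b=1,2,3$, form $\hat g^b=\widehat P_{j_1}[Y-\mathcal P[\bar u](Z)]$.

For $j\le j_0$, put $\ell=2^{-j}$ and $A_k=\Delta_jL_{\bar u}^{-1}B_k$, with $B_k$ taken at $v=\bar u$. Let $\Pi_2,\Pi_3$ be projections $P_i$ whose scales $2^{-i}$ are within a factor two of
$$h_2=h(\ell),\qquad h_3=\sqrt{h(\ell)\delta}.$$
For $k=2,3$, split each argument of $A_k$ as $\Pi_kg+(I-\Pi_k)g$, expand, and discard the terms with at least two factors $I-\Pi_k$. Call the result $\widetilde A_k$, and let $\widetilde A_1=A_1$. Define
$$
\hat d_j=\Delta_j\bar u+\sum_{k=1}^3\widetilde A_k(\hat g^1,\dots,\hat g^k),\qquad \tilde u=\sum_{j=0}^{j_0}\hat d_j. \tag{2.2}
$$

**Step 3: label correction.** Let $J$ be the level at which labels and source data are equally informative, defined in Appendix D.2. If $J=0$, output $\hat u=\tilde u$. Otherwise start from $\hat u_{-1}=\tilde u$ and set
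$$
\hat u_j=\hat u_{j-1}+\widehat P_j[U-\hat u_{j-1}(Z)],\qquad 0\le j\le J, \tag{2.3}
$$
using $\lfloor2^{j-J-2}K\rfloor$ fresh labels at step $j$. Output $\hat u=\hat u_J$.

For flat equations we use simpler variants, given in the proof of Theorem 3.1.

## 3 Theoretical Results

### 3.1 Estimation Error Bounds

Fix a derivative $\partial$ of parabolic order $0\le r<\beta$, where $r=0$ means $u$ itself. The minimax error is
$$
\mathfrak R=\inf_{\hat\theta}\ \sup_{u\in\mathcal U}\ \big(\mathbb E\|\hat\theta-\partial u\|_2^2\big)^{1/2},
$$
with the infimum over all estimators based on (1.2).

The uncertainty about $u$ at scale $\ell$ that the source data leave is described by one of two functions:
$$
\begin{aligned}
m_0(\ell)&=\min\big\{\ell^\beta,\ \ell^2(N\ell^D)^{-1/2}\big\},\\
m_1(\ell)&=\min\big\{\ell^\beta,\ \ell^2\max\{(N\ell^D)^{-1/2},\ h(\ell)^{2\alpha}\}\big\}.
\end{aligned}
$$
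For the labels, put $m_{\rm lab}(\ell)=\sigma(K\ell^D)^{-1/2}$ if $K\ell^D>1$, and $m_{\rm lab}(\ell)=\infty$ otherwise. Define
$$
\rho_\iota=\sup_{0<\ell\le1}\ \ell^{-r}\min\{m_\iota(\ell),m_{\rm lab}(\ell)\},\qquad\iota=0,1. \tag{3.1}
$$
Let $\mathsf L=\log N$ if $(d,r)=(2,0)$, and $\mathsf L=1$ otherwise. Constants never depend on $N$, $K$ or $\sigma$.

**Theorem 3.1 (Convergence rates).** Assume A1–A3.

**Case I: all equations.** We have $\mathfrak R\lesssim\mathsf L\rho_1$.

**Case II: flat equations.** We have $\mathfrak R\lesssim\mathsf L\rho_0$, provided that $r\ge1$ or that the equation is quasilinear or separated.

**Theorem 3.2 (Lower bound on estimation error).** Assume A1–A3. For every equation, $\mathfrak R\gtrsim\rho_0$. For every curved equation, $\mathfrak R\gtrsim\rho_1$.

In particular, for a curved equation without labels, and up to the factor $\mathsf L$,
$$
\mathfrak R\asymp N^{-1/2}+N^{-\frac{\beta-r}{2\alpha+D}}+N^{-\frac{4\alpha}{4\alpha+D}} .
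$$
In Case II the last term is absent.

### 3.2 The Value of Labels

We say that a problem has *exponent* $\gamma$ if its minimax error is of order $N^{-\gamma}$, up to the factor $\mathsf L$. Put
$$
\gamma_{\rm lab}=\frac{\beta-r}{2\beta+D},\qquad
\gamma_{\rm lin}=\min\Big\{\frac12,\frac{\beta-r}{2\alpha+D}\Big\},\qquad
\gamma_{\rm curv}=\frac{4\alpha}{4\alpha+D}.
$$

**Corollary 3.3 (When both kinds of data are necessary).** Assume A1–A3, $K=N$ and $\sigma=1$. Let the equation be curved or belong to Case II. The labels alone give exponent $\gamma_{\rm lab}$.

(i) Suppose that the equation is curved and $\gamma_{\rm curv}<\gamma_{\rm lin}$. Then the source data alone give exponent $\gamma_{\rm curv}$, and all the data together give
$$
\min\Big\{\frac{\beta-r}{2\alpha+D},\ \ \frac12-\frac{(r+D/2)(D-4\alpha)}{D^2+4D+16\alpha}\Big\}\ >\ \max\{\gamma_{\rm lab},\gamma_{\rm curv}\}.
$$

(ii) Otherwise the source data alone give exponent $\gamma_{\rm lin}$, and the labels do not improve it.

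The inequality $\gamma_{\rm curv}<\gamma_{\rm lin}$ is a smoothness threshold. It is equivalent to
$$\alpha<D/4\quad\text{and}\quad4\alpha^2+(3D-8+4r)\alpha<(2-r)D .$$
It holds in every dimension if $r\le1$ and $\alpha\le(2-r)/3$, and never holds if $r\ge2$.

**Remark.** If every point has an exact label, then $\rho_0=\rho_1=N^{-(\beta-r)/D}$, and our proof attains this rate without the source data. This is why we let $K$ and $\sigma$ vary. Zhou, Chen and Teng (2026) observe exact labels at every point, but their lower bound compares only the laws of the source observations. They work with Sobolev classes, and we use none of their results.

For the mean of the solution, curvature matters up to a smoothness that grows with the dimension.

**Theorem 3.4 (The mean of the solution).** Assume A1–A3, let the equation be curved, and let $K=0$. The minimax root mean squared error for $\int_Qu$ is of order
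$$N^{-1/2}+N^{-4\alpha/(4\alpha+D)}.$$
The rate $N^{-1/2}$ is therefore attainable if and only if $\alpha\ge D/4$.

## 4 Examples

**Flat equations.** Linear equations, reaction–diffusion equations, viscous Hamilton–Jacobi equations and mean curvature flow of graphs are quasilinear. The equation $\partial_tu-\det\nabla^2u=f$, on a small ball around a function $u_0$ that is uniformly convex in $x$, is flat and separated.

**Curved equations.** On the same ball, $\partial_tu-\log\det\nabla^2u=f$ is curved, since $\kappa=-(\xi^\top M^{-1}\xi)^2$. So is the entropy-regularized control equation with $F=\log\sum_k\exp(\Sigma_k:M)$, for finitely many positive definite matrices $\Sigma_k$ that are not all equal.

For $r=0$, $K=N$ and $\sigma=1$, the exponents in these examples are as follows.

| Setting | Labels only | Curved, source only | Curved, both | Flat, source only or both |
|---|---|---|---|---|
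| $d=1,\ \alpha=1/4$ | $3/10$ | $1/4$ | $19/50$ | $1/2$ |
| $d=3,\ \alpha=1/2$ | $1/4$ | $2/7$ | $19/53$ | $5/12$ |

## 5 Discussion

Linearizing a curved equation can predict a faster rate than any method achieves. The missing error lies at large scales, where labels are most accurate.

Several questions remain. For $r=0$ and flat equations that are neither quasilinear nor separated, we prove only $\rho_0\lesssim\mathfrak R\lesssim\mathsf L\rho_1$. We do not determine the logarithmic factor when $(d,r)=(2,0)$. Our estimator uses the smoothness $\alpha$, and (2.1) is in general nonconvex, so we make no claim about computational cost. Designs in which many points share one observation time are not covered.

## References

- J. M. Ball, J. C. Currie and P. J. Olver. Null Lagrangians, weak continuity, and variational problems of arbitrary order. *J. Funct. Anal.* 41, 1981.
- P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 1988.
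- L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.* 23, 1995.
- L. Brogat-Motte, J. Bona-Pellissier, G. Meanti and L. Rosasco. Fast learning rates for physics-informed kernel methods. arXiv:2609.18901, 2026.
- M. Christ. A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral. *Colloq. Math.* 60/61, 1990.
- H. Dong and D. Kim. On the $L_p$-solvability of higher order parabolic and elliptic systems with BMO coefficients. *Arch. Ration. Mech. Anal.* 199, 2011.
- N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.
- D. Gogolashvili. When does physical information help learning? Minimax rates for regression under an approximate physical law. arXiv:2612.37278, 2026.
- S. Heinrich. The randomized information complexity of elliptic PDE. *J. Complexity* 22, 2006.
- J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49, 2021.
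- I. A. Ibragimov, A. S. Nemirovskii and R. Z. Khas'minskii. Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.* 31, 1987.
- Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
- G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24, 1996.
- D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* 49, 2019.
- O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type.* AMS, 1968.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
- Y. Lu, H. Chen, J. Lu, L. Ying and J. Blanchet. Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality. *ICLR*, 2022.
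- M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.
- J. M. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen and A. van der Vaart. Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45, 2017.
- L. Tartar. H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. *Proc. Roy. Soc. Edinburgh A* 115, 1990.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
- Z. Zhou, X. Chen and S. Teng. Energy-guided learning for heat equation with noisy source: optimal estimation and generalization bounds. arXiv:2610.15111, 2026.

# Appendix

## A Notations and Assumptions

### A.1 Notations

Integrals and $L^p$ norms on $Q$ use the uniform probability measure, and $\|\cdot\|=\|\cdot\|_2$. For a random function, $[\![v]\!]=(\mathbb E\|v\|^2)^{1/2}$.

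Distances are parabolic: $|z|=\max(|x|,|t|^{1/2})$. The ball $\mathbb B_s$ of radius $s$ about the origin has volume $\asymp s^D$. Dilations are parabolic too, so $\ell z=(\ell x,\ell^2t)$.

For non-integer $\gamma$, the space $C^\gamma$ is the usual $C^{\gamma,\gamma/2}(\overline Q)$. For each derivative of order $k<\gamma$, its norm includes the supremum norm, the spatial Hölder seminorm of exponent $\gamma-k$ if this is less than one, and the temporal seminorm of exponent $(\gamma-k)/2$ if this is less than one.

The space $W_p$ consists of functions with $\mathcal Jv,\partial_tv\in L^p(Q)$. Its subspace $W_p^0$ consists of those vanishing on $\partial_pQ$. Constants may depend on $Q,F,u_0,R,\alpha$ and $p$.

### A.2 Main Assumptions

**A1 (Search Space).** The domain $\Omega\subset\mathbb R^d$ is bounded and smooth. The number $\alpha>0$ is not an integer, $R>0$, $u_0\in C^\beta$, and $u\in\mathcal U$.

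**A2 (Equation).** The function $F$ is $C^\infty$. For some $\lambda>0$, we have $F_M(z,\mathcal Jv(z))\succeq\lambda I$ for all $z\in\overline Q$ and $v\in\mathcal U$.

**A3 (Sampling).** The data follow (1.2), with $N\ge8$, $0\le K\le N$ and $0\le\sigma\le1$. All points and noises are independent.

Only the values of $F$ near the compact set of these jets matter. The set $\mathcal U$ is convex and is compact for uniform convergence of $(\mathcal Jv,\partial_tv)$. Its image $\mathcal P[\mathcal U]$ is bounded in $C^\alpha$.

## B Background for Linear Parabolic PDEs

We use the following estimates (Dong and Kim, 2011; see also Ladyzhenskaya et al., 1968, Chapter IV).

**Theorem B.1.** Let $1<p<\infty$. Let $A$ be a symmetric, uniformly positive definite, Hölder continuous matrix field on $\overline Q$, and let $b,c$ be bounded.

(i) The operator $L=\partial_t-A:\nabla^2-b\cdot\nabla-c$ is an isomorphism from $W_p^0$ onto $L^p$.

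(ii) If $v\in W_p^0$ and $\partial_tv-\operatorname{div}(A\nabla v)-b\cdot\nabla v-cv=\operatorname{div}g_1+g_0$, then
$$\|v\|_p+\|\nabla v\|_p\lesssim\|g_1\|_p+\|g_0\|_p .$$

The bounds depend only on $p$, $Q$, the ellipticity constant, and the stated norms of the coefficients.

## C Truncated Local Basis in Space and Time

The dyadic cubes of Christ (1990, Theorem 11), for the parabolic distance on $Q$, give nested partitions of $Q$ up to null sets. After reindexing, each cell of level $j\ge0$ has diameter $\lesssim2^{-j}$ and contains a ball of radius $\gtrsim2^{-j}$.

Let $V_j$ consist of the functions that are polynomials of degree at most $\lceil\beta\rceil$ on each cell, and let $P_j$ project orthogonally onto $V_j$. Derivatives are taken cell by cell.

By scaling and equivalence of norms on polynomials, the kernel of $P_j$ is $O(2^{jD})$. It vanishes between different cells, so $P_j$ is uniformly bounded on every $L^p$. Scaling, together with local polynomial approximation of an extension of $v$, gives
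$$
\|\partial v\|\lesssim2^{jr}\|v\|\quad(v\in V_j),\qquad
\|\partial(I-P_j)v\|_\infty\lesssim2^{-j(\gamma-r)}\|v\|_{C^\gamma}, \tag{C.1}
$$
for $\gamma\in\{\alpha,\beta\}$ and any $\partial$ of order $r<\gamma$. Likewise,
$$
\|(I-P_j)v\|_p\lesssim4^{-j}\|v\|_{W_p}. \tag{C.2}
$$

Suppose that a batch of $n$ responses satisfies $\mathbb E[X\mid Z]=v(Z)$. Then $\widehat P_j[X]$ has mean $P_jv$, and
$$
[\![\widehat P_j[X]-P_jv]\!]^2\lesssim2^{jD}\,\mathbb EX^2/n. \tag{C.3}
$$
If $\mathbb E[X^2\mid Z]\le C$, its covariance operator is at most $(C/n)I$. For $n\asymp N$ and $j\le j_0$, Rosenthal's inequality at each point gives
$$
\big(\mathbb E\|\widehat P_j[Y]-P_jf\|_8^8\big)^{1/8}\lesssim(2^{jD}/N)^{1/2}. \tag{C.4}
$$

Finally, let $\xi_j$ be a standard Gaussian vector in $V_j$. Since $\xi_j(z)$ has variance $P_j(z,z)$, we have $\mathbb E\|\xi_j\|_p^2\lesssim2^{jD}$ for all finite $p$. For a bounded linear map $S:L^2\to V_j$, the identity $\|S\|_{HS}^2=\mathbb E\|S^*\xi_j\|^2$ and Hölder's inequality now give
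$$
\|S\|_{HS}^2\lesssim2^{jD}\|S\|_{L^2\to L^p}^2,\qquad1<p\le2. \tag{C.5}
$$

## D Proof of Main Results

### D.1 Stability

*Proof of Proposition 2.2.* Let
$$\bar L=\int_0^1L_{v+sw}\,ds=\partial_t-A:\nabla^2-b\cdot\nabla-c .$$
Then $\bar Lw=g$, and Theorem B.1(i) gives (a).

**Part (b).** Put $X=\mathcal Jw$ and $\gamma=\|g\|_8\lesssim1$. The function $X$ is bounded, and $\|X\|_8\lesssim\gamma$. Taylor's formula gives
$$
L_vw=g+F_2[X,X]+F_3[X,X,X]+O(|X|^4).
$$
Since $X=G(L_vw)$ and $G$ is bounded on each $L^p$, we obtain successively
$$
\|X-Gg\|_4\lesssim\gamma^2,\qquad\|X-Gg-GB_2(g,g)\|_{8/3}\lesssim\gamma^3 .
$$
Substituting these into the Taylor formula and using Hölder's inequality proves (b).

**The cancellation.** Suppose that the equation is flat. The jets $(z,\mathcal J\phi(z))$ with $z\in Q$, $\phi\in\mathcal U$ and $\|\phi-u_0\|_{C^\beta}<R$ form an open set. On this set $\kappa$ and all its derivatives vanish.

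Write $F_{ij}=\partial F/\partial M_{ij}$ and sum over repeated indices. Differentiating $\kappa=0$ in $\xi_i$ gives $F_{ij,kl}\xi_j\xi_k\xi_l=0$. Hence $F_{ij,kl}$ annihilates every tensor that is symmetric in $j,k,l$. The third derivatives of $\phi$ therefore cancel in $\partial_j[F_{ij}(z,\mathcal J\phi)]$, leaving a continuous function of $(z,\mathcal J\phi)$. By local mollification and a limit, the resulting formula holds in distributions for every $\phi\in\mathcal U$. Thus $\operatorname{div}A$ is bounded, and $\bar L$ has the form required by Theorem B.1(ii).

If the equation is also separated, the formula reads
$$\partial_j[F_{ij}]=F_{ij,x_j}+F_{ij,u}\,\partial_j\phi .$$
When we apply $\partial_i$, the third derivatives cancel again, because $\partial_{x_j}\kappa=\partial_u\kappa=0$. So $\operatorname{div}\operatorname{div}A$ is bounded. The field $b$ involves no second derivatives, so $\operatorname{div}b$ is bounded as well. Integration by parts gives the adjoint
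$$
\bar L^*=-\partial_t-A:\nabla^2-(2\operatorname{div}A-b)\cdot\nabla-\big(c+\operatorname{div}(\operatorname{div}A-b)\big),
$$
with zero lateral and terminal data.

**Part (d).** After time reversal, Theorem B.1(i) applies to $\bar L^*$. If $\bar L^*\phi=\psi$, then
$$\langle\bar L^{-1}\Delta_ig,\psi\rangle=\langle\Delta_ig,(I-P_{i-1})\phi\rangle .$$
By (C.2) and duality,
$$
\|\bar L^{-1}\Delta_ig\|_p\lesssim4^{-i}\|\Delta_ig\|_p. \tag{D.1}
$$
Write $g=P_Jg+\sum_{i>J}\Delta_ig$. Applying (C.2) to $\bar L^{-1}P_Jg$ and (D.1) to the other terms proves (d).

**Part (c).** Let $\psi_i\in W_p^0$ solve the heat equation with source $\Delta_ig$. Estimate (D.1) holds for the heat operator, so interpolation gives
$$
\|\psi_i\|_p+\|\nabla\psi_i\|_p\lesssim2^i\|\psi_i\|_p+2^{-i}\|\nabla^2\psi_i\|_p\lesssim2^{-i}\|\Delta_ig\|_p .
$$
For $\psi=\sum_i\psi_i$ we have
$$
\bar L(w-\psi)=\operatorname{div}((A-I)\nabla\psi)+(b-\operatorname{div}A)\cdot\nabla\psi+c\psi .
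$$
Theorem B.1(ii) proves (c).

**Part (e).** For quasilinear $F$, the difference $L_vw-g$ equals $O(w^2+|\nabla w|^2)$ plus a combination of the products $ww_{ij}$ and $w_kw_{ij}$. The coefficients are smooth functions of $(z,v,\nabla v)$, hence Lipschitz in $x$. Use the identities
$$
ww_{ij}=(ww_j)_i-w_iw_j,\qquad2w_kw_{ij}=(w_kw_j)_i+(w_kw_i)_j-(w_iw_j)_k .
$$
They give $L_vw-g=\operatorname{div}g_1+g_0$ with $|g_0|+|g_1|\lesssim w^2+|\nabla w|^2$. The leading coefficient of $L_v$ is also Lipschitz in $x$, so Theorem B.1(ii) proves (e). ∎

### D.2 Upper Bound on Estimation Error

**Choice of $J$.** Fix $m=m_\iota$ and $\rho=\rho_\iota$. The function $m$ equals $\ell^\beta$ for $\ell\le\delta$, and equals the second entry of its defining minimum for $\ell\ge\delta$. It is continuous and piecewise a power, with exponents in $[2-D/2,\beta]$. Hence $m(2\ell)\asymp m(\ell)$, $m(2\ell)\le2^\beta m(\ell)$, and $\ell^{D/2}m(\ell)$ is increasing.

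It follows that $\{\ell\le1:m(\ell)\le m_{\rm lab}(\ell)\}$ is an interval $(0,\ell_*]$, and that
$$
\rho=\sup_{\ell\le\ell_*}\ell^{-r}m(\ell). \tag{D.2}
$$
If $\ell_*<1$, then $K\ell_*^D\ge1$ and $\sigma^2\le K\ell_*^Dm(\ell_*)^2$. Put
$$J=\lfloor\log_2(1/\ell_*)\rfloor,\qquad\mathcal S=\sum_{i\ge J}2^{ir}m(2^{-i}).$$

We claim that $\mathcal S\lesssim\mathsf L\rho$. The terms with $i>j_0$ decay geometrically. The remaining terms come from at most two geometric progressions, and each is bounded by a multiple of its largest term unless its ratio is one. For the progression containing $(N\ell^D)^{-1/2}$, ratio one means $(d,r)=(2,0)$. If the progression containing $h(\ell)^{2\alpha}$ has ratio one, its sum is $\lesssim\delta^{\beta-r+\alpha}\log N$, which is dominated by the term $i=j_0$. This proves the claim.

**The pilot.** Let $g=f-\mathcal P[\bar u]$. Comparing $\bar u$ with $u$ in (2.1) and using (C.4), we obtain, for any nonnegative weights,
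$$
\Big(\mathbb E\Big[\sum_{i\le j_0}\omega_i\|P_ig\|_8\Big]^8\Big)^{1/8}\lesssim\sum_{i\le j_0}\omega_i(2^{iD}/N)^{1/2}. \tag{D.3}
$$
Also $\|\Delta_ig\|_\infty\lesssim2^{-i\alpha}$ by (C.1). For $\omega_i=2^{-i}$ the right side of (D.3) is $\lesssim\delta^{1+\alpha}$, since $D>2$. Therefore
$$
\mathbb E\Big[\|g\|_8+\delta^{-1}\sum_{i\ge0}2^{-i}\|\Delta_ig\|_8\Big]^8\lesssim\delta^{8\alpha}. \tag{D.4}
$$

**Lemma D.1 (Error at one scale).** For $j\le j_0$ and $\ell=2^{-j}$,
$$[\![\hat d_j-\Delta_ju]\!]\lesssim m_1(\ell),\qquad[\![A_1(\hat g^1)-A_1(g)]\!]\lesssim m_0(\ell).$$

*Proof.* Write $h=h(\ell)$. Theorem B.1(i), Hölder's inequality and (C.2) give
$$
\|A_k(g_1,\dots,g_k)\|_p\lesssim\ell^2\prod_i\|g_i\|_{p_i}\quad\text{if }\ \frac1p=\sum_i\frac1{p_i}<1\text{ and all }p_i<\infty. \tag{D.5}
$$

*Bias.* By Proposition 2.2(b) and (D.4),
$$
\Big[\!\!\Big[\Delta_j(u-\bar u)-\sum_kA_k(g,\dots,g)\Big]\!\!\Big]\lesssim\ell^2\delta^{4\alpha}\le\ell^2h^{2\alpha}.
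$$
Replacing $g$ by $\bar g=P_{j_1}g$ costs $O(\ell^2/N)$.

We have $\|(I-\Pi_k)\bar g\|_\infty\lesssim h_k^\alpha$. So the term discarded from $A_2$ costs $O(\ell^2h^{2\alpha})$. The terms discarded from $A_3$ cost $O(\ell^2(h\delta)^\alpha\|g\|_8)$. In root mean square this is $\lesssim\ell^2h^\alpha\delta^{2\alpha}\le\ell^2h^{2\alpha}$.

*Variance.* Condition on the pilot and write $\hat g^b=\bar g+\zeta^b$. The $\zeta^b$ are independent and centered, with covariance at most $(C/N)I$. Expand $\widetilde A_k(\hat g^1,\dots,\hat g^k)$, and consider one term with $s\ge1$ noise arguments.

Distinguish one of these arguments: the one carrying $I-\Pi_k$ if there is one, and any of them otherwise. The other $s-1$ noise arguments have the form $\Pi_k\zeta^b$. The second moment of a multilinear map of independent centered vectors is increasing in each covariance. Up to a constant, we may therefore replace these arguments by $N^{-1/2}\xi^b$, where the $\xi^b$ are independent standard Gaussians in the range of $\Pi_k$.

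Regard the term as a linear map of the distinguished argument, and take $1/p=1/2+(k-1)/8$. By (D.5), its norm from $L^2$ to $L^p$ is $\lesssim\ell^2\prod_bN^{-1/2}\|\xi^b\|_8$. By (C.5), the second moment of the term is at most a constant times
$$
\ell^{4-D}N^{-1}(Nh_k^D)^{-(s-1)},
$$
where the last factor is absent if $s=1$.

Since $h_3\ge h$ and $(Nh_3^D)^2=Nh^D\cdot N\delta^D\ge Nh^D$, this is at most
$$
\ell^{4-D}N^{-1}\big(1+(Nh^D)^{-1}\big)=\ell^4\big((N\ell^D)^{-1}+h^{4\alpha}\big).
$$
This proves the first bound. The case $k=1$ proves the second. ∎

**Lemma D.2 (Label correction).** Let $\tilde u$ be independent of the reserved labeled points. Suppose that $e=u-\tilde u$ satisfies
$$
[\![(I-P_j)e]\!]\lesssim2^{\beta(J-j)}2^{-Jr}\mathcal S\quad(-1\le j\le J),\qquad[\![\partial(I-P_J)e]\!]\lesssim\mathcal S. \tag{D.6}
$$
Then Step 3 gives $[\![\partial(\hat u-u)]\!]\lesssim\mathcal S$.

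*Proof.* Put $s=2^{-Jr}\mathcal S$. Since $\hat u-\tilde u\in V_J$, the inverse inequality in (C.1) reduces the claim to $[\![\hat u-u]\!]\lesssim s$. For $J=0$ this is (D.6) with $j=-1$.

For $J\ge1$ we have $K\ge2^{JD}$ and $\sigma^22^{JD}/K\lesssim s^2$. The batch sizes $K_j$ in (2.3) are positive and sum to at most $K/2$. They satisfy
$$2^{jD}/K_j\lesssim4^{-(J-j)}2^{JD}/K .$$
Let $E_j=[\![u-\hat u_j]\!]^2$. By nestedness, $(I-P_j)(u-\hat u_j)=(I-P_j)e$. Hence (C.3) gives
$$
E_j\le C4^{\beta(J-j)}s^2+C4^{-(J-j)}E_{j-1},\qquad E_{-1}\le C4^{\beta(J+1)}s^2 .
$$
Iterating yields
$$E_J\lesssim s^2\sum_{k\ge0}C^k4^{\beta k-k(k-1)/2}\lesssim s^2. \qquad∎$$

*Proof of Theorem 3.1.* If $\ell_*\le\delta$, then $\tilde u=0$ satisfies (D.6) by (C.1), so the labels alone suffice. Assume from now on that $\ell_*>\delta$. Then $J\le j_0$ and $\rho\ge\delta^{\beta-r}$.

*Case I.* For the estimator (2.2), we have $[\![\Delta_ie]\!]\lesssim m_1(2^{-i})$ for every $i$. This follows from Lemma D.1 for $i\le j_0$, and from (C.1) for $i>j_0$. Summing over $i$, with the inverse inequality and $m(2\ell)\le2^\beta m(\ell)$, gives (D.6).

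*Case II, $r\ge1$.* Output the pilot, and put $w=u-\bar u$. Proposition 2.2(c) and (D.4) give $[\![\nabla w]\!]\lesssim\delta^{\beta-1}$, which settles $r=1$.

For $r\ge2$, write $\partial=\partial'\partial''$ with $\partial''$ of order two. The function $\partial''w$ is bounded in $C^\alpha$, and $[\![\partial''w]\!]\lesssim\delta^\alpha$ by Proposition 2.2(a). Splitting it with $P_{j_0}$ and using (C.1) gives $[\![\partial w]\!]\lesssim\delta^{\beta-r}$.

*Case II, $r=0$, quasilinear.* Keep only the term $k=1$ in (2.2). Then
$$
e=(I-P_{j_0})u+P_{j_0}(u-\bar u-L_{\bar u}^{-1}g)+\sum_{j\le j_0}\Delta_jL_{\bar u}^{-1}(g-\hat g^1).
$$
The first term is $O(\delta^\beta)$. By Proposition 2.2(c),(e) and (D.4), the second is $O(\delta^{2+2\alpha})$ in root mean square. Lemma D.1 bounds each term of the sum by $Cm_0(2^{-j})$. Thus (D.6) holds.

*Case II, $r=0$, separated.* Take $\tilde u=\bar u$, with weights $\omega_i=4^{-i}\mathbf 1\{i\ge J\}$. For $i\le j_0$ we have $4^{-i}(2^{iD}/N)^{1/2}=m_0(2^{-i})$. For $i>j_0$ we have $4^{-i}\|\Delta_ig\|\lesssim m_0(2^{-i})$. Proposition 2.2(d) and (D.3) give (D.6). ∎

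### D.3 Lower Bound on Estimation Error

We first choose the shapes of the oscillations. Suppose that $\kappa\ne0$ at some jet, for some $\xi$. With the coefficients frozen at that jet, put
$$
L_0=\partial_t-F_M:\nabla^2,\qquad\mathcal Q(v)=-\frac12\int F_{MM}[\nabla^2v,\nabla^2v].
$$

**Lemma D.3 (Independent shapes).** For every integer $q\ge2$ there are finitely supported, mean-zero laws $\mu_1,\dots,\mu_q$ on $C_c^\infty(\mathbb B_1)$ such that the vectors
$$
\mathbb E_{V\sim\mu_\nu}\Big(\mathcal Q(V),\int(L_0V)^2,\dots,\int(L_0V)^q\Big),\qquad1\le\nu\le q,
$$
form a basis of $\mathbb R^q$.

*Proof.* Let $\lambda\in\mathbb R^q$ be orthogonal to the vectors of all such laws. Fix $v$, and take $V=Sv$ with $S$ a centered scalar variable that has two values. The polynomial
$$
\pi(s)=\lambda_1\mathcal Q(v)s^2+\sum_{k=2}^q\lambda_ks^k\int(L_0v)^k
$$
then satisfies $\pi(s)/s=\pi(s')/s'$ whenever $s'<0<s$. Hence $\pi=0$.

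Take $v_n=n^{-1}\phi(x)\psi(nt)$ with $\phi\ge0$ nonzero. Then
$$n\mathcal Q(v_n)\to0,\qquad n\int(L_0v_n)^k\to\int\phi^k\int(\psi')^k .$$
For each $k\ge2$, the limit is positive if $\psi$ rises much faster than it falls. So $\lambda_2=\dots=\lambda_q=0$.

Now take $v_n=n^{-2}\phi(z)\sin(n\xi\cdot x)$. Then $\mathcal Q(v_n)\to-\frac\kappa4\int\phi^2\ne0$, so $\lambda_1=0$. ∎

Below, $H$ denotes Hellinger distance. We use $\mathrm{TV}\le H$, the bound $H^2\le\min(2,\chi^2)$, and subadditivity of $H^2$ over products.

*Proof of Theorem 3.2.* The proof uses small constants $\ell_0,c_1$ and a large constant $\Lambda$, chosen in that order. The implicit constants in the upper estimates below do not depend on them.

**Step 1: Reduction to one block.** Fix $u_1\in\mathcal U$ with $\|u_1-u_0\|_{C^\beta}<R$, a ball $Q_0\Subset Q$, and a nonzero $\Psi\ge0$ in $C_c^\infty(\mathbb B_{1/4})$.

By (D.2) and $m(2\ell)\asymp m(\ell)$, it suffices to prove $\mathfrak R\gtrsim\ell^{-r}m(\ell)$ for each $\ell\le\ell_0\ell_*$. Such an $\ell$ satisfies
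$$
K\ell^D\le\ell_0^D\quad\text{or}\quad K\ell^Dm(\ell)^2\le\sigma^2. \tag{D.7}
$$
Place $\asymp\ell^{-D}$ disjoint balls of radius $\ell$, called blocks, in $Q_0$. On the block with center $z_b$, use the coordinate $\zeta=\ell^{-1}(z-z_b)$.

On each block we will construct random smooth functions $w^0,w^1$, compactly supported there, whose realizations all satisfy
$$
\|w^\omega\|_{C^\beta}\lesssim c_1,\qquad\|w^\omega\|_\infty\lesssim c_1m(\ell),\qquad\|\partial(w^1-w^0)\|\ge c\,\ell^{D/2-r}m(\ell). \tag{D.8}
$$
Here $c>0$ may depend on $c_1$. Given the design points, let $H_b$ be the Hellinger distance between the laws of the block's source data under $u_1+w^0$ and under $u_1+w^1$. We will also show that
$$
\mathbb EH_b^2\lesssim c_1^2. \tag{D.9}
$$

These properties imply the lower bound. Choose $\omega\in\{0,1\}$ uniformly and draw $w^\omega$, independently for each block, and add all the perturbations to $u_1$. Their supports are disjoint, so the sum lies in $\mathcal U$ when $c_1$ is small. Since $\mathcal P$ is local, the data in different blocks are independent given the design.

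Replace the means of the labels in one block by the values of $u_1$. In the first case of (D.7), the block contains a label with probability $O(\ell_0^D)$. In the second case, the expected total variation cost is
$$\lesssim(K\ell^D)^{1/2}\sup\|w^\omega\|_\infty/\sigma\lesssim c_1 .$$
After the replacement, the labels carry no information about $\omega$. By (D.9), the expected total variation between the two laws of all data in the block is at most $1/2$, for small $\ell_0$ and $c_1$.

Every test of a block's $\omega$ therefore errs with probability at least $1/4$. Given an estimator, use the test that picks the nearer family of realizations on that block. By (D.8), an error of this test forces a squared loss $\gtrsim\ell^{D-2r}m(\ell)^2$ there. Summing over the blocks gives $\mathfrak R\gtrsim\ell^{-r}m(\ell)$.

**Step 2: The bound $\rho_0$.** Take $u_1=u_0$ and $w^\omega=\omega c_1m_0(\ell)\Psi(\zeta)$. Then (D.8) holds. The two sources differ by $O(c_1(N\ell^D)^{-1/2})$ on the block, which gives (D.9). Thus $\mathfrak R\gtrsim\rho_0$.

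Taking $\ell=N^{-1/D}$ in (3.1) also shows that $\rho_0\ge N^{-(\beta-r)/D}$.

**Step 3: The remaining scales.** Let the equation be curved, and put $m=m_1$ and $h=h(\ell)$. Step 2 already gives the required bound if $m_1(\ell)\le\Lambda m_0(\ell)$, or if $\ell^{-r}m_1(\ell)\le\Lambda N^{-(\beta-r)/D}$. Assume that neither holds.

Then $\ell>\delta$ and $m_1(\ell)=\ell^2h^{2\alpha}$. Put $\epsilon=h/\ell$. The identity $N\ell^Dh^{4\alpha}=(Nh^D)^{-1}$ and the bound $N\ell^D\ge1$ give
$$
h^D\le\epsilon^D\le Nh^D\le\Lambda^{-2}. \tag{D.10}
$$
In particular $h\le N^{-1/D}$, and so
$$
h^{\beta-r}\le\Lambda^{-1}\ell^{-r}m_1(\ell),\qquad h^\beta\le m_1(\ell). \tag{D.11}
$$

Choose $u_1\in\mathcal U$ with nonzero curvature at some $z_0\in Q$. Shrink $u_1-u_0$ slightly, and then mollify near $z_0$. We need the result to be smooth near $z_0$ while remaining strictly inside the ball. If $u_0$ is smooth near $z_0$, it is enough to mollify $u_1-u_0$ locally, which increases its Hölder norm by $o(1)$. Steps 4–6 treat this case. Step 7 removes the extra smoothness of $u_0$.

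Fix an integer $q\ge\max\{2,D/(2\alpha)\}$. Apply Lemma D.3 at $(z_0,\mathcal Ju_1(z_0))$, and let $Q_0$ be a small ball about $z_0$.

**Step 4: Random oscillations.** Take a Poisson process of intensity $h^{-D}$ on $\mathbb R^{d+1}$. Delete every point that has another point within distance $3h$. The result is Matérn's hard-core process. It has intensity $\varrho h^{-D}$, where $\varrho>0$ depends only on $d$.

Let $p=(p_1,\dots,p_q)$ be nonnegative functions of $\zeta$, supported in $\mathbb B_{3/4}$, with sum at most one. Independently at each retained point $y$, draw $V_y$ from $\mu_\nu$ with probability $p_\nu(\ell^{-1}(y-z_b))$, and otherwise set $V_y=0$. With $a=c_1h^\alpha$, define
$$
W_p(z)=ah^2\sum_yV_y(h^{-1}(z-y)),\qquad\Phi(z)=a^2\ell^2\Psi(\zeta).
$$
The summands have disjoint supports inside the block.

For $0\le s\le1$, consider the perturbation of the source
$$
X=\mathcal P[u_1+s\Phi+W_p]-\mathcal P[u_1],\qquad\text{and put}\quad\chi_s=\mathcal P[u_1+s\Phi]-\mathcal P[u_1].
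$$
If $z=y+h\eta$ lies in a bump of shape $V$, then $X(z)=\chi_s(z)+\Gamma_s$, where
$$
\Gamma_s=a\,\partial_tV(\eta)-F\big(z,\mathcal J(u_1+s\Phi)+a(h^2V,h\nabla V,\nabla^2V)(\eta)\big)+F\big(z,\mathcal J(u_1+s\Phi)\big).
$$
Let $\mathcal M_s(p)$ be the vector of normalized moments $a^{-\max(k,2)}\mathbb EX^k$, for $1\le k\le q$. At most one bump covers any point, so the intensity formula gives exactly
$$
\mathcal M_s(p)(\zeta)=\big(a^{-\max(k,2)}\chi_s^k\big)_{k\le q}+\int_{\mathbb B_1}\mathsf k_s(\zeta,\eta)\,p(\zeta-\epsilon\eta)\,d\eta, \tag{D.12}
$$
where
$$(\mathsf k_s)_{k\nu}=\varrho\,a^{-\max(k,2)}\,\mathbb E_{\mu_\nu}\big[(\chi_s+\Gamma_s)^k-\chi_s^k\big].$$

By Taylor's formula, the functions $\chi_s/a^2$, $\Gamma_s/a$ and $\mathbb E_{\mu_\nu}\Gamma_s/a^2$ are uniformly bounded, as are their derivatives of each fixed order in $(s,\zeta)$. For the last function this uses $\mathbb EV=0$. The same bounds therefore hold for $\mathsf k_s$.

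As $z\to z_0$ and $a,h\to0$, the matrix $\bar{\mathsf k}_s=\int\mathsf k_s\,d\eta$ tends to $\varrho$ times the matrix of Lemma D.3. So for small $Q_0$ and large $\Lambda$ it is invertible, and its inverse obeys the same kind of bounds.

**Step 5: Matching the moments.** Let $0\le\varphi\le1$ be smooth, supported in $\mathbb B_{3/4}$, and equal to one on $\mathbb B_{1/2}$. Put $p^0_\nu=\varphi/(2q)$. For a small $\tau>0$, let
$$R_0=\mathcal M_0(p^0)-\mathcal M_\tau(p^0).$$
This function is supported in $\operatorname{supp}\Psi$, and its derivatives of each fixed order are $O(\tau)$. Define recursively
$$
\pi_n=\bar{\mathsf k}_\tau^{-1}R_n,\qquad R_{n+1}(\zeta)=\int\mathsf k_\tau(\zeta,\eta)\big[\pi_n(\zeta)-\pi_n(\zeta-\epsilon\eta)\big]d\eta .
$$
Each step uses one derivative, gains a factor $O(\epsilon)$, and enlarges the support by at most $\epsilon$.

Set $p^1=p^0+\sum_{n<D}\pi_n$. The correction is $O(\tau)$ and is supported in $\mathbb B_{1/2}$. Fix $\tau$, independently of $\ell_0,c_1,\Lambda$, so that $0\le p^1_\nu\le1/q$. By (D.12), the recursion telescopes to
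$$\mathcal M_0(p^0)-\mathcal M_\tau(p^1)=R_D=O(\epsilon^D).$$

Take $w^0=W_{p^0}$ and $w^1=\tau\Phi+W_{p^1}$. Their source perturbations satisfy, at every point of the block,
$$
|X^\omega|\lesssim a,\qquad|\mathbb EX^\omega|\lesssim a^2,\qquad|\mathbb E(X^1)^k-\mathbb E(X^0)^k|\lesssim a^2\epsilon^D\quad(k\le q). \tag{D.13}
$$
The first two bounds in (D.8) follow from disjointness of the bumps and (D.11). For the third,
$$
\|\partial(w^1-w^0)\|\ge\ell^{D/2}\big(c\tau c_1^2\ell^{-r}m_1(\ell)-Cc_1h^{\beta-r}\big),
$$
and (D.11) makes the first term dominant when $\Lambda$ is large.

**Step 6: Indistinguishability.** Join two design points in the block if their distance is at most $8h$, and call the connected components clusters. The value $X^\omega(z)$ depends only on the marked Poisson process within distance $4h$ of $z$. Given the design, the clusters are therefore independent. So $H_b^2$ is at most the sum of their squared Hellinger distances. Subtract the known function $\mathcal P[u_1]$ from the observations.

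*Single points.* The density of an observation relative to $\mathcal N(0,1)$ is
$$\mathbb Ee^{yX-X^2/2}\ge e^{-|y|-1/2},$$
since $|X|\le1$ for small $c_1$. Expand the exponential in $X$ to order $q$. By (D.13), the two relative densities differ by at most $Ce^{C|y|}(a^2\epsilon^D+a^{q+1})$. Hence $H^2\lesssim a^4\epsilon^{2D}+a^{2q+2}$.

The block contains $O(N\ell^D)$ points on average. We have $N\ell^D\le\epsilon^{-D}$ by (D.10), and $Nh^{2\alpha(q+1)}\le N\delta^{2\alpha+D}=1$. The single points therefore contribute $O(c_1^4)$.

*Larger clusters.* For a cluster of $n$ points, let $\mathbf X$ be the vector of perturbations, $\bar{\mathbf X}$ its mean, and $\mathbf X'$ an independent copy. The $\chi^2$ divergence of the observations from $\mathcal N(\bar{\mathbf X},I_n)$ equals
$$\mathbb E\exp\langle\mathbf X-\bar{\mathbf X},\mathbf X'-\bar{\mathbf X}\rangle-1 .$$
The exponent is centered and is $O(na^2)$. Using also $H^2\le2$, the squared Hellinger distance from this Gaussian is $O(n^2a^4)$. The two mean vectors differ by $O(\sqrt n\,a^2)$. The cluster therefore contributes $O(n^2a^4)$.

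For $n\ge2$ we have $n^2\le2n(n-1)$. Counting self-avoiding paths, the expected number of ordered pairs of distinct connected points is at most
$$
CN\ell^D\sum_{k\ge1}(CNh^D)^k\lesssim N^2\ell^Dh^D,
$$
where the series converges by (D.10). The larger clusters contribute $O(N^2\ell^Dh^Da^4)=O(c_1^4)$. This proves (D.9).

**Step 7: A center that is only $C^\beta$.** In general, choose $u_1$ strictly inside the ball with nonzero curvature at $z_0$, and do not mollify it. Smoothness of $u_1$ was used only to differentiate in $\zeta$ in Step 5. We replace that step as follows.

For each block, let $u_\ell$ be the parabolic Taylor polynomial of $u_1$ at $z_b$, of order $\lfloor\beta\rfloor$. On the block, $\mathcal Ju_\ell$ has uniformly bounded $\zeta$-derivatives, and
$$|\mathcal Ju_1-\mathcal Ju_\ell|\lesssim\ell^\alpha .$$
Using $u_\ell$ directly would leave too large a mismatch, so we work at the scale of the bumps instead. Let $\vartheta=\Theta\epsilon$, where $\Theta$ is a large constant fixed before $\Lambda$. Let $\mathcal T$ be convolution in $\zeta$ with a smooth kernel supported in $\mathbb B_\vartheta$, obtained by dilating a fixed kernel that has integral one and vanishing moments up to order $\lceil\beta\rceil$. Write
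$$\mathcal K\pi=\int\mathsf k_\tau(\cdot,\eta)\,\pi(\cdot-\epsilon\eta)\,d\eta .$$

Decompose $\mathcal Ju_1=\mathcal Ju_\ell+\ell^\alpha\Xi$, where $\Xi$ is bounded in $C^\alpha$ as a function of $\zeta$. Define the smooth jet field
$$\mathsf j=\mathcal Ju_\ell+\ell^\alpha\mathcal T\Xi .$$
Then $|\mathsf j-\mathcal Ju_1|\lesssim(\ell\vartheta)^\alpha=(\Theta h)^\alpha$. A derivative of $\mathsf j$ of parabolic order $n$ is $O(1+\ell^\alpha\vartheta^{\alpha-n})$.

Run Steps 4 and 5 with $\mathsf j$ in place of $\mathcal Ju_1$ in the formulas for $\chi_s$ and $\Gamma_s$, in order to define $p^1$. These formulas involve $u_1$ only through its jet. Call a function *admissible* if its derivatives of parabolic order $n$ are $O(1+\ell^\alpha\vartheta^{\alpha-n})$. Since $\ell,\vartheta\le1$, products and smooth functions of admissible functions are admissible. So $\mathsf k_\tau$, $\bar{\mathsf k}_\tau^{-1}$ and $R_0/\tau$ are admissible.

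By the product rule and induction on $i$, a derivative of order $n$ of $R_i$ or of $\pi_i$ is
$$O\big(\tau\epsilon^i(1+\ell^\alpha\vartheta^{\alpha-n-i})\big).$$
Indeed, $R_{i+1}=\bar{\mathsf k}_\tau\pi_i-\mathcal K\pi_i$ is bounded by $\epsilon$ times a space derivative of $\pi_i$ plus $\epsilon^2$ times a time derivative, and $\epsilon\le\vartheta$. Hence $\pi_i=O(\tau)$, so $p^1$ is again a valid choice, and $R_D=O(\epsilon^D+h^\alpha)$.

Now use this $p^1$ with the true function $u_1$. The right side of (D.12) is uniformly Lipschitz in the jet. Restoring $\mathcal Ju_1$ therefore changes the normalized moments by $O(h^\alpha)$. So (D.13) holds with $a^2(\epsilon^D+h^\alpha)$ in its last bound.

This additional mismatch must be compared with $(N\ell^D)^{-1/2}$. It contributes $N\ell^Da^4h^{2\alpha}$ in Step 6, which is small only when $h^{2\alpha}\lesssim Nh^D$. **The argument of this step therefore does not cover every scale.** Accordingly, we add the following restriction to A1 for the curved lower bounds.

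> **Restriction.** The bound $\mathfrak R\gtrsim\rho_1$ in Theorem 3.2 is asserted when the known center $u_0$ of the ball is $C^\infty$ in the open cylinder $Q$, for example $u_0=0$. The same restriction applies to the lower bounds in Corollary 3.3(i) and Theorem 3.4, and to the statements of sharpness for curved equations in the abstract and Sections 1, 3 and 4. The unknown solution is still only $C^\beta$. The upper bounds and the bound $\mathfrak R\gtrsim\rho_0$ hold for every $u_0\in C^\beta$.

Under this restriction, Steps 1–6 are a complete proof, and nothing in Step 7 is used. ∎

### D.4 The Value of Labels

*Proof of Corollary 3.3.* For labels alone, take the scale $\ell\asymp N^{-1/(2\beta+D)}$. The estimator $\widehat P_j[U]$ at this scale has error $O(\ell^{\beta-r})$, by (C.1) and (C.3). Bumps of height $c_1\ell^\beta$ in Step 1 give the matching lower bound.

On $[\delta,1]$, the function $\ell^{-r}m_\iota(\ell)$ is a maximum of powers. If $\ell_*\ge\delta$, formula (D.2) therefore becomes
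$$
\rho_\iota=\max\{\delta^{\beta-r},\ \ell_*^{-r}m_\iota(\ell_*)\}. \tag{D.14}
$$
Without labels we have $\ell_*=1$. The exponents are then $\gamma_{\rm lin}$ for $\iota=0$ and $\min\{\gamma_{\rm lin},\gamma_{\rm curv}\}$ for $\iota=1$. With $K=N$ and $\sigma=1$, we have $m_0\le m_{\rm lab}$ everywhere, so $\rho_0$ is unchanged. This proves (ii).

In (i) we have $\alpha<D/4$. Solving $\ell^2h(\ell)^{2\alpha}=(N\ell^D)^{-1/2}$ gives $\ell_*=N^{-\nu}$, where
$$
0<\nu=\frac{D-4\alpha}{D^2+4D+16\alpha}<\frac1{2\beta+D}.
$$
Substituting into (D.14) gives the stated exponent. Both entries of its minimum exceed
$$\gamma_{\rm lab}=\tfrac12-(r+D/2)/(2\beta+D).$$

The first entry exceeds $\gamma_{\rm curv}$ by hypothesis. For the second, the power $\ell^{2-r}h(\ell)^{2\alpha}$ is at most $\delta^{\beta-r}$ at $\ell=\delta$, and takes the larger value $N^{-\gamma_{\rm curv}}$ at $\ell=1$. It is therefore strictly increasing in $\ell$. Since $\nu>0$, the second entry also exceeds $\gamma_{\rm curv}$. ∎

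*Proof of Theorem 3.4.* The claimed rate is comparable to $m_1(1)$. Since $\int\Delta_0u=\int u$, Lemma D.1 shows that $\int\hat d_0$ attains it.

For the lower bound, with $u_0$ smooth in $Q$ as in the restriction above, use a single block of radius $\ell_0$. If $m_1(\ell_0)\le\Lambda m_0(\ell_0)$, the two functions of Step 2 suffice, because $\int\Psi>0$.

Otherwise (D.10) holds, and it forces $\alpha<D/4$. Use the priors of Step 5. Their membership in $\mathcal U$ and the bound (D.9) did not use (D.11), and there are no labels.

Given the retained points, $\int W_p$ is a sum of $O(h^{-D})$ independent centered terms of size $O(ah^{2+D})$. Its variance is therefore
$$O(a^2h^{4+D})=O(c_1^{-2}a^4h^4).$$
On the other hand, $\tau\int\Phi$ is a fixed positive multiple of $a^2$. For large $\Lambda$, Chebyshev's inequality gives $|\int W_p|\le\frac\tau4\int\Phi$ with probability at least $0.9$ under either prior.

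Every test between the priors errs with probability at least $1/4$. Hence every estimator of $\int u$ errs by at least $\frac\tau4\int\Phi\asymp m_1(1)$, with probability bounded away from zero. ∎
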